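# Submodular Maximization over Independence Systems That Almost Satisfy Basis Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuhnle (2019) showed that submodular maximization is almost inapproximable on independence systems whose bases have equal size, and attributed this to the absence of an exchange property. We show that the hardness survives an exchange property arbitrarily close to the matroid axiom. Such a system has *slack* $\varepsilon$ if, for all bases $A,B$, any $j$ elements of $A\setminus B$ can be removed from $A$ by trading at most $\lceil(1+\varepsilon)j\rceil$ elements of $A\setminus B$ for elements of $B\setminus A$. Slack $0$ defines matroids. On $n$ elements, for $1/n\le\varepsilon\le1$ and fixed $c\ge7$, the best ratio attainable with $n^c$ oracle queries is
$$\Theta\left(\min\left\{1,\frac{\log n}{\varepsilon n\log(2/\varepsilon)}\right\}\right).$$
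On explicit instances, for every fixed $\delta>0$, ratio $n^{\delta-1}$ is impossible in polynomial time at slack $1$ unless P = NP, and at any fixed positive slack unless NP = RP. Finally, we classify the relaxations of basis exchange that allow exchanges of bounded size or exempt a fixed fraction of the elements. Each one either forces $p$-extendibility for a constant $p$ or leaves the optimal polynomial-query ratio at $\Theta(\log n/n)$.

## 1 Introduction

Let $f$ be a non-negative submodular function and $\mathcal I$ an independence system, both on a set $U$ of size $n$. The problem MAXI asks for a set $S\in\mathcal I$ maximizing $f(S)$. It has constant-factor approximations when $\mathcal I$ is a matroid [9, 11].

The bases of a matroid have equal size and satisfy the exchange axiom: for bases $A,B$ and $x\in A\setminus B$, some $y\in B\setminus A$ makes $A-x+y$ a basis. Kuhnle [15] kept only the first property. He proved that no polynomial-time algorithm then beats $(2/n)^{1-\delta}$ unless NP = ZPP, and he identified the missing exchange property as the cause.

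His instances can be very far from matroids. Applied to a balanced complete bipartite graph, his reduction produces bases $A,B$ with $|A\setminus B|=n/4$ and no other basis between $A\cap B$ and $A\cup B$. We ask how much of the exchange axiom can be restored before the hardness disappears.

**Contributions.** All our lower bounds use objectives of the form $f(Z)=|Z\cap V|$ for a given set $V$.

- Suppose the exchange that removes $x$ may trade two elements instead of one. Then, for every fixed $\delta>0$, ratio $n^{\delta-1}$ is already NP-hard (Theorem 1). This gives the hardness theorem of [15] on a much smaller class and under a weaker assumption.

- We determine the cost of slack $\varepsilon\in[1/n,1]$ up to an absolute constant. For large $n$ and a budget of $Q\ge n^7$ queries, the optimal ratio is $\Theta(\rho)$, where
$$\rho=\rho(n,\varepsilon,Q)=\min\left\{1,\frac{\log Q}{\varepsilon n\log(2/\varepsilon)}\right\}.$$
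The lower bound holds against randomized algorithms (Theorem 2). The matching algorithm is deterministic and allows non-monotone $f$ (Theorem 4). Thus polynomially many queries give a constant ratio exactly when $\varepsilon=O(1/n)$. For fixed $\varepsilon,\delta>0$, ratio $n^{\delta-1}$ is also impossible in polynomial time on explicit instances unless NP = RP (Theorem 3).

- The exchange axiom has three equivalent forms: remove a prescribed element, insert a prescribed element, or exchange symmetrically. We show that these forms behave differently once relaxed (Theorem 5). In the table, $p\ge2$ and $0<\gamma<1$ are fixed. "Extendible" means $O(1)$-extendible, so the TripleGreedy algorithm of [15] has a constant ratio. "Hard" means that the optimal polynomial-query ratio is $\Theta(\log n/n)$.

| Form | All elements, size $\le p$ | Fraction $\gamma$, size $1$ | Fraction $\gamma$, size $\le p$ |
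|---|---|---|---|
| Remove | hard | extendible | hard |
| Insert | extendible | hard | hard |
| Symmetric | extendible | extendible | extendible |

**Related work.** The closest result is the hardness theorem of [15], whose padding by dummy elements is our starting point. Extendible systems are due to Mestre [16]. On $p$-extendible systems, Feldman, Harshaw and Karbasi [7] improved the ratio of TripleGreedy to $p/(p+1)^2$. They also showed that polynomially many queries cannot beat $1/(p+1/2)$ by a constant.

The $p$-exchange systems of [8] are $p$-extendible, so they differ from the systems studied here. Bruggmann and Zenklusen [3] and Anari and Vuong [1] derive local search guarantees from polyhedral conditions and from exchange inequalities, respectively. We know of no earlier approximability results for the slack condition.

Several of our tools are borrowed. Hiding one large independent set is standard in oracle lower bounds [2, 7]; the new difficulty is to do so while nearly preserving basis exchange. Replacing an oracle by a list-decodable encoding of a unique witness is an idea of Dobzinski and Vondrák [6]. Our algorithm uses the outer structure of [11, 15], the partitioning method of Halldórsson [14], and marginal values taken along an ordering of the solution, as in Ward [18].

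**Organization.** Section 2 defines slack. Section 3 proves NP-hardness at slack $1$, and Section 4 treats arbitrarily small slack. Section 5 gives the matching algorithm, and Section 6 gives the classification. One proof is deferred to the Appendix.

## 2 Preliminaries

Logarithms have base $2$. We write $A+x$ for $A\cup\{x\}$, $A-x$ for $A\setminus\{x\}$, and $f(x\mid A)$ for $f(A+x)-f(A)$. The function $f$ is *submodular* if $f(x\mid A)\ge f(x\mid B)$ whenever $A\subseteq B$ and $x\notin B$.

An *independence system* is a nonempty family of sets closed under taking subsets. Its maximal members are its *bases*, and it is *pure* if they all have the same size. Pure systems are the instances of $\mathrm{MAXI}_1$ in [15].

In the *oracle model*, an algorithm queries values of $f$ and membership in $\mathcal I$. In an *explicit instance*, both are given by circuits. An algorithm must return an independent set, and the ratio of a randomized algorithm is measured in expectation.

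**Definition ($p$-extendible system).** A system $\mathcal I$ is $p$-extendible if, whenever $S\subseteq T\in\mathcal I$ and $S+y\in\mathcal I$, some $X\subseteq T\setminus S$ with $|X|\le p$ satisfies $(T\setminus X)+y\in\mathcal I$.

**Definition (Exchange).** Let $A,B$ be bases of a pure system. An *exchange from $A$ toward $B$* is a basis $C$ with $A\cap B\subseteq C\subseteq A\cup B$. It *removes* the elements of $A\setminus C$, *inserts* those of $C\setminus A$, and has *size* $|A\setminus C|$. It is *symmetric* if its *partner* $(A\cap B)\cup((A\cup B)\setminus C)$ is also a basis.

**Definition (Slack).** A pure system has slack $\varepsilon\in[0,1]$ if, for all bases $A,B$ and all $X\subseteq A\setminus B$, some exchange from $A$ toward $B$ of size at most $|X|+\lceil\varepsilon|X|\rceil$ removes every element of $X$.

Removing the elements of $X$ one at a time shows that slack $0$ is equivalent to the matroid axiom. Likewise, slack $1$ holds if and only if every single $x\in A\setminus B$ is removed by an exchange of size at most two. All values $\varepsilon\in(0,1/n]$ give the same condition.

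## 3 Hardness with Exchanges of Size Two

We reduce from the maximum independent set problem in graphs. As in [15], a vertex set spanning no edge is called *edge-independent*.

Each vertex receives two blocks of dummies, which stand for choosing it and for rejecting it. An element of positive value needs certain blocks to be nearly full. Different elements have different thresholds, so deleting one dummy violates the threshold of at most one of them.

**Definition (Reduction $\Psi_c$).** Let $G$ be a graph on $[m]$ and $c$ a positive integer. Put
$$V=[m]^c,\qquad r=m^c,\qquad \ell=4r+1,\qquad k=m\ell+r,$$
and fix a bijection $\iota:V\to[r]$. For each $i\in[m]$, create two *blocks* $D_{i,0},D_{i,1}$ of $\ell$ dummies each. Let $D_i=D_{i,0}\cup D_{i,1}$, $D=\bigcup_iD_i$ and $U=V\cup D$.

A tuple $v\in V$ *requires* $D_{i,1}$ if $i$ is a coordinate of $v$. It requires $D_{i,0}$ if $i$ is adjacent to a coordinate of $v$. For $Z\subseteq U$, let
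$$\operatorname{def}(Z)=\sum_i\max\{0,\ell-|Z\cap D_i|\}.$$
Call $Z$ *supported* if

- **(S1)** $|Z\cap P|\ge\ell-\iota(v)$ whenever $v\in Z\cap V$ requires the block $P$, and
- **(S2)** $|Z\cap V|+\operatorname{def}(Z)\le r$.

The system $\mathcal I$ consists of all subsets of the supported sets of size $k$. The objective is $f(Z)=|Z\cap V|$.

A supported set stays supported when a dummy is added or a tuple is deleted. For $S\subseteq V$, let $\sigma(S)\subseteq[m]$ be the set of all coordinates of tuples in $S$.

**Example 1.** Let $G$ be the path $1,2,3$, with $c=1$ and $\iota(v)=v$. Then $\ell=13$ and $k=42$. The set $\{1,3\}\cup D_{1,1}\cup D_{2,0}\cup D_{3,1}$, with any one further dummy, is a basis. A supported set containing both $1$ and $2$ has at least $23$ dummies in each of $D_1$ and $D_2$, so it is too large to be a basis.

**Lemma 1.** *A set $S\subseteq V$ belongs to $\mathcal I$ if and only if $\sigma(S)$ is edge-independent. For fixed $c$, membership of any $Z\subseteq U$ in $\mathcal I$ is decidable in polynomial time.*

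*Proof.* The set $\sigma(S)$ spans an edge exactly when the tuples of $S$ require both blocks of some $D_i$. In that case a basis $Z\supseteq S$ would satisfy $|Z\cap D_i|-\ell\ge\ell-2r>2r$ by (S1). But every basis satisfies
$$\sum_i\max\{0,|Z\cap D_i|-\ell\}=|Z\cap D|-m\ell+\operatorname{def}(Z)\le2r.$$
Hence $S\notin\mathcal I$. If $\sigma(S)$ spans no edge, add to $S$ one full block from each $D_i$, including all required blocks. Adding $r-|S|$ more dummies gives a basis.

Let $\nu(Z)$ be the least number of dummies whose addition makes $Z$ supported. If $Z$ lies in a basis $B$, then $Z\cup(B\cap D)$ is supported, so $|Z|+\nu(Z)\le k$. Conversely, this inequality lets us pad $Z$ to a basis, because $|D|\ge k$.

To compute $\nu(Z)$, first fill each block to the level forced by (S1). Then add dummies to sets $D_i$ holding fewer than $\ell$ until (S2) holds. Each such addition lowers $\operatorname{def}$ by one, which is the most possible. ∎

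**Lemma 2.** *The system $\mathcal I$ has slack $1$.*

*Proof.* Let $A,B$ be bases and $x\in A\setminus B$.

We first show that any supported $Z$ with $|Z|<k$ can be enlarged by an element of $B$ and stay supported. If $B\cap D\not\subseteq Z$, add a dummy of $B$. Otherwise $|Z\cap V|<|B\cap V|$, and we add any tuple of $B\setminus Z$. Then (S1) holds because $B\cap D\subseteq Z$, and (S2) holds because $\operatorname{def}(Z)\le\operatorname{def}(B)$.

It therefore suffices to find a supported $Z$ with
$$A\cap B\subseteq Z\subseteq(A\cup B)-x,\qquad |Z|\le k,\qquad |A\setminus Z|\le2.$$
If $x\in V$, take $Z=A-x$. Otherwise $x$ lies in a block $P$. If $P$ contains some $y\in B\setminus A$, take $Z=A-x+y$.

We may now assume $B\cap P\subseteq(A\cap P)-x$. A tuple $v$ violates (S1) in $A-x$ only if it requires $P$ and $\ell-\iota(v)=|A\cap P|$. There is at most one such $v$, and it is not in $B$, since $|B\cap P|<|A\cap P|$. Also, deleting $x$ raises $\operatorname{def}$ by at most one.

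If $A\setminus B$ contains a tuple, take $Z=A-x-v$. Here $v$ is the violating tuple if there is one, and any tuple of $A\setminus B$ otherwise.

Finally, suppose $A\cap V\subseteq B$. Then $A-x$ satisfies (S1). If it also satisfies (S2), take $Z=A-x$. If not, it violates (S2) by exactly one, and $\operatorname{def}(A-x)>\operatorname{def}(B)$. So some $i$ has $|(A-x)\cap D_i|<\min\{\ell,|B\cap D_i|\}$. Adding to $A-x$ a new dummy from $B\cap D_i$ restores (S2). ∎

Zuckerman [19] proved that, for every $\eta>0$, approximating the maximum edge-independent set of an $m$-vertex graph with ratio $m^{\eta-1}$ is NP-hard.

**Theorem 1.** *Fix $\delta\in(0,1)$. Unless P = NP, no deterministic polynomial-time algorithm has ratio $n^{\delta-1}$ on explicit instances of MAXI with slack $1$, even when $f(Z)=|Z\cap V|$.*

*Proof.* Apply $\Psi_c$ with $c=\lceil4/\delta\rceil$ to a graph with $m\ge11$ vertices and independence number $\alpha$. Then $n=r+2m\ell\le m^{c+2}$. By Lemmas 1 and 2, the instance is explicit, has slack $1$, and has optimum $\alpha^c$.

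From a solution $Z$ of ratio $n^{\delta-1}$, we obtain the edge-independent set $\sigma(Z\cap V)$. Its size is at least
$$|Z\cap V|^{1/c}\ge m^{-(1-\delta)(1+2/c)}\alpha\ge m^{\delta/2-1}\alpha.$$
Zuckerman's theorem completes the proof. ∎

## 4 Hardness at Arbitrarily Small Slack

In the reduction above, deleting one dummy from each of several blocks can force out as many tuples. To obtain small slack, we control the valuable elements by a single counter: the number of chosen dummies in a hidden set $R$. As the counter grows, the elements outside a hidden set $O$ are gradually forbidden. After that, more and more elements of $O$ are allowed.

**Definition (The system $\mathcal I(O,R)$).** Let $L\ge3$ and $1\le t\le r$ be integers, and put $k=4Lr$. Let $U$ be the disjoint union of $V$ and $D$, where $|D|\ge7Lr$. Choose $O\subseteq V$ with $|O|=r$ and $R\subseteq D$ with $|R|=3Lr$.

For $0\le a\le3Lr$, let $\mathcal M_a$ consist of the sets $S\subseteq V$ with
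$$|S\setminus O|\le\max\{0,\,2r-\lfloor a/L\rfloor\}\qquad\text{and}\qquad|S|\le\max\{t,\,\lfloor a/L\rfloor-2r\}.$$
The bases of $\mathcal I(O,R)$ are the sets $Z$ of size $k$ with $Z\cap V\in\mathcal M_{|Z\cap R|}$. The objective is $f(Z)=|Z\cap V|$.

The optimum is $r$, attained by padding $O\cup R$ from $D\setminus R$. Each $\mathcal M_a$ is a laminar matroid, and these matroids have two properties.

- **(P1)** If $S\in\mathcal M_a\cap\mathcal M_b$, then $S\in\mathcal M_{a'}$ for every $a'$ between $a$ and $b$.
- **(P2)** If $S_0\subseteq S\in\mathcal M_a$ and $S_0\in\mathcal M_b$, then some $S'\in\mathcal M_b$ satisfies $S_0\subseteq S'\subseteq S$ and $|S\setminus S'|\le\lceil|a-b|/L\rceil$.

Property (P1) holds because each of the two bounds is monotone in $a$. For (P2), passing from $a$ to $b$ tightens at most one bound, by at most $\lceil|a-b|/L\rceil$. So the rank of $S$ in $\mathcal M_b$ is at least $|S|-\lceil|a-b|/L\rceil$. Take $S'$ to be a maximal $\mathcal M_b$-independent subset of $S$ containing $S_0$.

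**Lemma 3.** *Let $A,B$ be bases of $\mathcal I(O,R)$ and $d=|B\setminus A|$. All but at most $\lceil d/L\rceil$ elements of $B\setminus A$ are inserted by an exchange of size one from $A$ toward $B$.*

*Proof.* Write $S=A\cap V$, $T=B\cap V$, $a=|A\cap R|$ and $b=|B\cap R|$. Since $|a-b|\le d$, (P2) gives $T'\in\mathcal M_a$ with $S\cap T\subseteq T'\subseteq T$ and $|T\setminus T'|\le\lceil d/L\rceil$. Let $y\in B\setminus A$ lie outside $T\setminus T'$. We find $x\in A\setminus B$ such that $A-x+y$ is a basis.

*Case 1: $y\in R$.* If $A\setminus B$ meets $R$, take $x$ in that intersection. Otherwise $b\ge a+1$, and every choice of $x$ moves the counter to $a+1$. By (P1), $S\cap T\in\mathcal M_{a+1}$. By (P2), either $S\in\mathcal M_{a+1}$, in which case any $x$ works, or $S-x\in\mathcal M_{a+1}$ for some $x\in S\setminus T$.

*Case 2: $y\notin R$ and $A\setminus B\subseteq R$.* Then $S\subseteq T$ and $b\le a-1$. The set $(S+y)\cap V$ is contained in $T'$, so it lies in $\mathcal M_a\cap\mathcal M_b$. By (P1) it lies in $\mathcal M_{a-1}$, and any $x$ works.

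*Case 3: $y\notin R$ and $A\setminus B\not\subseteq R$.* We choose $x\notin R$, so that the counter stays at $a$. If $y\in D$ or $S+y\in\mathcal M_a$, any such $x$ works. Otherwise $y\in T'$, and $S+y$ contains a unique circuit of $\mathcal M_a$. This circuit has an element $x\notin T'$. Then $x\in S\setminus T$ and $S-x+y\in\mathcal M_a$. ∎

**Lemma 4.** *If $0<\varepsilon\le1$ and $L=\lfloor1/\varepsilon\rfloor+2$, then $\mathcal I(O,R)$ has slack $\varepsilon$.*

*Proof.* Let $A,B$ be bases and $\emptyset\ne X\subseteq A\setminus B$. Let $C$ be a smallest exchange from $A$ toward $B$ that removes all of $X$. One exists, since $B$ is a candidate. Write $|A\setminus C|=|X|+z$.

No element of $(A\setminus C)\setminus X$ is inserted by an exchange of size one from $C$ toward $A$, since the result would be a smaller candidate. So Lemma 3 gives $z\le\lceil(|X|+z)/L\rceil$. Hence $(z-1)L\le|X|+z-1$, and
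$$z-1\le\frac{|X|}{L-1}<\varepsilon|X|.$$
Thus $z\le\lceil\varepsilon|X|\rceil$. ∎

Next we compare $\mathcal I(O,R)$ with the matroid
$$\mathcal I_0=\{Z:|Z|\le k,\ |Z\cap V|\le t\}.$$
Call $Z$ *revealing* for $(O,R)$ if $|Z|\le k$ and at least one of the following holds:

- **(R1)** $|Z\cap R|>Lr$;
- **(R2)** $|Z\cap V|>t$ and $Z\cap V\subseteq O$.

**Lemma 5.** *A set that is not revealing belongs to $\mathcal I(O,R)$ if and only if it belongs to $\mathcal I_0$.*

*Proof.* Sets larger than $k$ belong to neither system. Let $Z$ be non-revealing with $|Z|\le k$.

Suppose $|Z\cap V|\le t$. Since $a=|Z\cap R|\le Lr$, both bounds defining $\mathcal M_a$ are at least $t$. Padding $Z$ from $D\setminus R$, which has at least $k$ elements, gives a basis.

Suppose $|Z\cap V|>t$ and $Z$ lies in a basis with counter $a$. The second bound forces $\lfloor a/L\rfloor>2r$, and then the first forces $Z\cap V\subseteq O$. This is (R2), a contradiction. ∎

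**Theorem 2.** *Let $Q\ge n\ge2$ and $1/n\le\varepsilon\le1$. Every randomized algorithm making at most $Q$ queries has ratio at most $4800\,\rho(n,\varepsilon,Q)$ on $n$-element systems of slack $\varepsilon$. This holds even if $f(Z)=|Z\cap V|$ is known in advance.*

*Proof.* Put $\lambda=\log Q/\log(2/\varepsilon)$. It suffices to bound the ratio by $4800\lambda/(\varepsilon n)$. Since $2/\varepsilon\le Q^2$, we have $\lambda\ge1/2$, so this bound is trivial when $\varepsilon n<600$. Assume $\varepsilon n\ge600$, which gives $\lambda\ge1$. Set
$$L=\lfloor1/\varepsilon\rfloor+2\le\frac3\varepsilon,\qquad r=\left\lfloor\frac n{200L}\right\rfloor\ge\frac{\varepsilon n}{1200},\qquad t=\lceil2\lambda\rceil.$$
Then $(t+1)/r\le4800\lambda/(\varepsilon n)$. We show that the ratio is at most $(t+1)/r$, and for this we may assume $t\le r$.

Let $|D|=100Lr$ and $|V|=n-|D|\ge100Lr$. Choose $O$ and $R$ uniformly at random. By Lemma 4, $\mathcal I(O,R)$ has slack $\varepsilon$.

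Fix $Z$ with $|Z|\le k$. A union bound over the subsets of $Z\cap D$ of size $Lr$ shows that (R1) has probability at most
$$2^{4Lr}(3/100)^{Lr}\le2^{-Lr}\le(2L)^{-t}.$$
The probability of (R2) is at most $(r/|V|)^t\le(2L)^{-t}$. Since $(2L)^t\ge Q^2$, the set $Z$ is revealing with probability at most $2/Q^2$.

Fix the random bits of the algorithm and run it on $\mathcal I_0$, where its output has value at most $t$. With probability at least $1-2/Q$, no query of this run is revealing. In that event, by Lemma 5, the run on $\mathcal I(O,R)$ is identical. The expected value on $\mathcal I(O,R)$ is therefore at most $t+2r/Q\le t+1$. Averaging over the random bits, some fixed pair $(O,R)$ has expected value at most $t+1$, while its optimum is $r$. ∎

The hidden pair can also be encoded in a Boolean formula. This gives the following theorem, which is proved in the Appendix.

**Theorem 3.** *Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm has ratio $n^{\delta-1}$ on explicit instances of MAXI with slack $\varepsilon$. This holds already for the systems of Lemma 4 with $f(Z)=|Z\cap V|$.*

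## 5 A Matching Algorithm

In this section $f$ is non-negative and submodular, and $\mathcal I$ has a given slack $\varepsilon\in[1/n,1]$. Put
$$s=\lceil\varepsilon n\rceil,\qquad \mathrm{OPT}_s=\max\{f(H):H\in\mathcal I,\ |H|\le s\}.$$
A local search will compete with all but $s$ elements of an optimal solution. Enumeration will handle those $s$ elements. We begin with the augmentation property behind the local search.

**Lemma 6.** *Let $S,T\in\mathcal I$ be disjoint, let $K\subseteq S$, and suppose $|T|>|K|+s$. Then there are $X\subseteq S$ and $Y\subseteq T$ with*
$$(S\setminus X)\cup Y\in\mathcal I,\qquad|X|\le|Y|\le2,\qquad|X\cap K|<|Y|.$$

*Proof.* Take bases $A\supseteq S$ and $B\supseteq T$. If $A$ contains some $y\in T$, use $X=\emptyset$ and $Y=\{y\}$.

Otherwise let $X_0=B\setminus(A\cup T)$. There is an exchange $C$ from $B$ toward $A$ that removes $X_0$ and at most $s$ other elements. Thus $C\setminus A\subseteq T$ and
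$$|A\setminus C|=|C\setminus A|\ge|T|-s>|K|.$$
Pick $x\in A\setminus C$ outside $K$. Let $A'$ be an exchange of size at most two from $A$ toward $C$ that removes $x$. Take $X=S\setminus A'$ and $Y=A'\setminus A$. Then $X\subseteq A\setminus A'$ and $X\cap K\subseteq(A\setminus A')-x$, which gives the size bounds. ∎

Let $M=\max\{f(Z):Z\in\mathcal I,\ |Z|\le1\}$. We assume $M>0$, since otherwise the optimum is zero. For $0\le j\le J=\lceil\log n\rceil$, put $\tau_j=2^{-j}M$.

The local search maintains an ordered independent set $S$ in which every element has a *level* in $\{0,\dots,J\}$. Let $K_j$ be the set of elements of $S$ with level at most $j$. A *move at level $j$* deletes a set $X\subseteq S$ and appends an ordered set $Y$ of new elements, giving them level $j$. The move is *valid* if:

- $|X|\le|Y|\le2$ and $|X\cap K_j|<|Y|$;
- the resulting set is independent;
- each element of $Y$ has marginal value at least $\tau_j$ with respect to its predecessors in the resulting order.

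> **Algorithm 1.** LOCAL$(W)$, for $W\subseteq U$
> 1. Set $S\gets\emptyset$.
> 2. While there is a valid move with $Y\subseteq W\setminus S$, perform it.
> 3. Return $S$.

The next lemma says that LOCAL approximates the MAX-UNION problem of [15] up to an additive error.

**Lemma 7.** *LOCAL$(W)$ makes $O(n^6\log n)$ queries. For every independent $O\subseteq W$, its output satisfies*
$$f(S\cup O)\le3f(S)+2\,\mathrm{OPT}_s.$$

*Proof.* A move at level $j$ increases $|K_j|$ by at least one. It does not decrease $|K_i|$ for $i>j$, and it decreases $|K_i|$ by at most one for $i<j$. So the potential $\sum_i2^i|K_i|$ rises by at least $2^j-\sum_{i<j}2^i=1$. The potential never exceeds $4n^2$, and finding a move takes $O(n^4\log n)$ queries. This proves the query bound.

By submodularity, deletions do not decrease the marginal value of a surviving element with respect to its predecessors. List the thresholds $\tau_j$ corresponding to the levels of the final elements as $\theta_1\ge\dots\ge\theta_{|S|}$. Then $\sum_i\theta_i\le f(S)$.

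Order $O\setminus S$ greedily on top of $S$ as $o_1,o_2,\dots$, and put
$$w_h=f(o_h\mid S\cup\{o_1,\dots,o_{h-1}\}).$$
Then $M\ge w_1\ge w_2\ge\cdots$ and $f(S\cup O)=f(S)+\sum_hw_h$.

Let $T_j=\{o_h:w_h\ge\tau_j\}$. We claim that $|T_j|\le|K_j|+s$ for every $j$. If not, apply Lemma 6 to $S$, $T_j$ and $K_j$, and append the resulting set $Y$ in greedy order. The predecessors of an appended $o_h$ lie in $S\cup\{o_1,\dots,o_{h-1}\}$, so its marginal value is at least $w_h\ge\tau_j$. The move is valid, which contradicts termination.

Now split $\sum_hw_h$ into three parts.

- The terms with $h\le s$ sum to at most $\mathrm{OPT}_s$, by submodularity and non-negativity.
- The terms with $h>s$ and $w_h<\tau_J$ sum to at most $n\tau_J\le M\le\mathrm{OPT}_s$.
- For any other term, let $j$ be least with $w_h\ge\tau_j$, so that $w_h\le2\tau_j$. The claim gives $|K_j|\ge h-s$, and hence $\theta_{h-s}\ge\tau_j\ge w_h/2$. These terms sum to at most $2f(S)$.

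Adding the three bounds proves the lemma. ∎

> **Algorithm 2.** Main algorithm, with an integer parameter $1\le t\le s$
> 1. Set $A\gets$ LOCAL$(U)$ and $B\gets$ LOCAL$(U\setminus A)$.
> 2. Find $A'\subseteq A$ with $f(A')\ge\frac13\max_{Z\subseteq A}f(Z)$, using the deterministic linear-time algorithm of [4].
> 3. Partition $U$ into $\lceil s/t\rceil$ parts whose sizes differ by at most one. Among all independent sets of size at most $t$ contained in one part, find a best set $H$.
> 4. Return the best of $A$, $B$, $A'$ and $H$.

**Lemma 8.** *On any independence system, Step 3 examines at most $n(2e/\varepsilon)^t$ sets, and $\mathrm{OPT}_s\le(3s/t)f(H)$.*

*Proof.* There are at most $n$ parts. Each has at most $\lceil t/\varepsilon\rceil\le2t/\varepsilon$ elements, and hence at most $(2e/\varepsilon)^t$ subsets of size at most $t$. An independent set of size at most $s$ splits into at most $s/t+\lceil s/t\rceil\le3s/t$ examined sets. The bound follows because a non-negative submodular function is subadditive. ∎

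**Theorem 4.** *Let $n$ be sufficiently large, $1/n\le\varepsilon\le1$ and $Q\ge n^7$. With a suitable $t$, Algorithm 2 makes at most $Q$ queries and has ratio at least $\rho(n,\varepsilon,Q)/420$ for every non-negative submodular function and every system of slack $\varepsilon$.*

*Proof.* Let $O$ be optimal and let $C$ be the output. As in [11, 15], submodularity, non-negativity and $A\cap B=\emptyset$ give
$$f(O)\le f(O\cap A)+f(O\setminus A)\le f(O\cap A)+f(O\cup A)+f((O\setminus A)\cup B).$$
By Lemmas 7 and 8,
$$f(O)\le3f(A')+3f(A)+3f(B)+4\,\mathrm{OPT}_s\le\frac{21s}{t}f(C).$$
Choose
$$t=\min\left\{s,\ \max\left\{1,\left\lfloor\frac{\log Q}{2\log(2e/\varepsilon)}\right\rfloor\right\}\right\}.$$
The number of queries is $O(n^6\log n+n\sqrt Q)$, which is at most $Q$ for large $n$. Since $s\le2\varepsilon n$ and $\log(2e/\varepsilon)\le\frac52\log(2/\varepsilon)$, we have $t/s\ge\rho/20$. ∎

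## 6 Which Exchange Axioms Suffice

**Definition (Relaxed exchange axioms).** Let $p\ge1$ be an integer and $\gamma\in(0,1]$. Each axiom below is required of all bases $A,B$ of a pure system. Here $d=|A\setminus B|$, and exchanges go from $A$ toward $B$.

- $\mathrm{Out}(p,\gamma)$: at least $\lfloor\gamma d\rfloor$ elements of $A\setminus B$ are each removed by some exchange of size at most $p$.
- $\mathrm{In}(p,\gamma)$: at least $\lfloor\gamma d\rfloor$ elements of $B\setminus A$ are each inserted by some exchange of size at most $p$.
- $\mathrm{Sym}(p,\gamma)$: at least $\lfloor\gamma d\rfloor$ elements of $A\setminus B$ are each removed by some symmetric exchange of size at most $p$.

For $p=\gamma=1$, each of the three characterizes matroids; see [5, 10] for the symmetric form.

**Theorem 5.** *Fix a finite set $\mathcal A$ of these axioms, and consider the pure systems satisfying all of them.*

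1. *If $\mathcal A$ contains an axiom $\mathrm{In}(p,1)$, $\mathrm{Out}(1,\gamma)$ or $\mathrm{Sym}(p,\gamma)$, then every such system is $p'$-extendible. Here $p'$ is $p$, $\lfloor2/\gamma\rfloor$ or $\max\{p,\lfloor1/\gamma\rfloor\}$, respectively.*
2. *Otherwise, for every fixed $c\ge7$, the optimal ratio for MAXI on these systems with $n^c$ queries is $\Theta(\log n/n)$. Moreover, for fixed $\delta>0$, no polynomial-time algorithm has ratio $n^{\delta-1}$ on explicit instances unless NP = RP.*

*Proof.* **(1)** Let $A,B$ be bases and $y\in B\setminus A$. Let $C$ be a smallest exchange from $A$ toward $B$ that inserts $y$, and let $d$ be its size. We show $d\le p'$. Under $\mathrm{In}(p,1)$ this is immediate.

Under $\mathrm{Out}(1,\gamma)$, consider exchanges of size one from $C$ toward $A$. By the minimality of $C$, each of them removes $y$. So $\lfloor\gamma d\rfloor\le1$, and $d<2/\gamma$.

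Under $\mathrm{Sym}(p,\gamma)$, suppose $d\ge1/\gamma$. There is then a symmetric exchange $C'$ from $A$ toward $C$ of size between $1$ and $p$. Both $C'$ and its partner are exchanges from $A$ toward $B$, and one of them contains $y$. The partner has size less than $d$, so $y\in C'$ by minimality. Hence $d\le p$.

Now let $S\subseteq T\in\mathcal I$ and $S+y\in\mathcal I$. Choose bases $A\supseteq T$ and $B\supseteq S+y$. If $y\in A$, take $X=\emptyset$. Otherwise take $C$ as above and $X=T\setminus C$. Then $|X|\le p'$ and $(T\setminus X)+y\subseteq C$. The set $X$ avoids $S$, because $S\subseteq A\cap B\subseteq C$.

**(2)** Here $\mathcal A$ contains only axioms $\mathrm{Out}(p,\gamma)$ with $p\ge2$ and $\mathrm{In}(p,\gamma)$ with $\gamma<1$. Fix $\varepsilon\in(0,1]$ with $\varepsilon\le1-\gamma$ for every axiom of the second kind.

The systems of Lemma 4 have slack $1$, so they satisfy the axioms of the first kind. By Lemma 3 they satisfy those of the second kind, since
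$$d-\lceil d/L\rceil=\lfloor(1-1/L)d\rfloor\ge\lfloor\gamma d\rfloor.$$
The matroid $\mathcal I_0$ satisfies all the axioms. Hence the proofs of Theorems 2 and 3 apply within the class. The matching ratio comes from Lemma 8 with $\varepsilon=1$, $s=n$ and $t=\lceil\log n\rceil$. ∎

In the first case, TripleGreedy [15] has ratio arbitrarily close to $1/(4+2p')$ with $O(n\log n)$ queries. So, within this family of axioms, whenever polynomially many queries give a constant ratio, that nearly linear algorithm already gives one.

## References

[1] N. Anari and T.-D. Vuong. From sampling to optimization on discrete domains with applications to determinant maximization. arXiv:2102.05347.

[2] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.

[3] S. Bruggmann and R. Zenklusen. Submodular maximization through the lens of linear programming. arXiv:1711.11316.

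[4] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. FOCS, 2012.

[5] R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.

[6] S. Dobzinski and J. Vondrák. From query complexity to computational complexity. STOC, 2012.

[7] M. Feldman, C. Harshaw and A. Karbasi. How do you want your greedy: simultaneous or repeated? arXiv:2009.13998.

[8] M. Feldman, J. Naor, R. Schwartz and J. Ward. Improved approximations for $k$-exchange systems. ESA, 2011.

[9] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*, 1978.

[10] C. Greene. A multiple exchange property for bases. *Proc. Amer. Math. Soc.*, 1973.

[11] A. Gupta, A. Roth, G. Schoenebeck and K. Talwar. Constrained non-monotone submodular maximization: offline and secretary algorithms. WINE, 2010.

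[12] V. Guruswami. List decoding from erasures: bounds and code constructions. *IEEE Trans. Inform. Theory*, 2003.

[13] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory*, 1999.

[14] M. M. Halldórsson. Approximations of weighted independent set and hereditary subset problems. *J. Graph Algorithms Appl.*, 2000.

[15] A. Kuhnle. A note on submodular maximization over independence systems. arXiv:1906.02315, 2019.

[16] J. Mestre. Greedy in approximation algorithms. ESA, 2006.

[17] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

[18] J. Ward. A $(k+3)/2$-approximation algorithm for monotone submodular $k$-set packing and general $k$-exchange systems. STACS, 2012.

[19] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

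## A Appendix

*Proof of Theorem 3.* We use two known results.

- Suppose a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every formula that has exactly one. Then NP = RP [17].
- Given $N$ distinct points of $\mathbb F_q^2$, one can list all polynomials of degree at most $m$ whose graphs contain more than $2\sqrt{mN}$ of the points, in time polynomial in $N$, $m$ and $q$ [13].

Let $\varphi$ be a formula on $m$ variables with a unique satisfying assignment $w^*$. We may assume that $m$ is large. Choose a prime $q$ with $48m<q\le96m$, and set
$$L=\lfloor1/\varepsilon\rfloor+2,\qquad c=\lceil3/\delta\rceil,\qquad r=q^c,\qquad t=3m.$$
Let $V=[r]\times\mathbb F_2$ and $D=[3Lr/q]\times\mathbb F_q^2$. Then $|D|\ge7Lr$ and $n=2r+3Lrq\le q^{c+2}$.

Draw $u_1,\dots,u_r\in\mathbb F_2^m$ independently and uniformly. For $w\in\{0,1\}^m$, let $P_w(z)=\sum_iw_iz^{i-1}$ over $\mathbb F_q$, and define
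$$O_w=\{(j,\langle u_j,w\rangle):j\in[r]\},\qquad R_w=\{(g,z,P_w(z)):g\in[3Lr/q],\ z\in\mathbb F_q\}.$$
These sets have sizes $r$ and $3Lr$.

**Claim.** *With probability at least $1-r^{-m}$ over the vectors $u_j$, the following holds for all $Z\subseteq U$. One can compute in polynomial time a list containing every $w$ such that $Z$ is revealing for $(O_w,R_w)$.*

*Proof of the Claim.* We may assume $|Z|\le4Lr$.

For (R1), let $Z_g\subseteq\mathbb F_q^2$ be the slice of $Z\cap D$ with first coordinate $g$. We have $\sum_g(|Z_g|/8+q/6)\le Lr$. So if $|Z\cap R_w|>Lr$, then for some $g$ the number of points of $Z_g$ on the graph of $P_w$ exceeds
$$|Z_g|/8+q/6\ge\sqrt{q|Z_g|/12}\ge2\sqrt{m|Z_g|}.$$
Applying [13] to every slice lists all such $w$.

For (R2), we use a standard union bound for random linear codes under erasures; compare [12]. Put $b=2\lceil\log r\rceil$. The space $\mathbb F_2^m$ has at most $2^{bm}$ subspaces of codimension $b$. The probability that some $t$ of the vectors $u_j$ lie in one of them is at most
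$$r^t\,2^{bm}\,2^{-bt}\le r^{-m}.$$
Outside this event, any $t$ equations prescribing $\langle u_j,w\rangle$ for distinct indices $j$ have at most $2^b\le4r^2$ solutions. Condition (R2) supplies $t$ such equations, and Gaussian elimination lists their solutions. This proves the Claim.

Now define a membership test. On input $Z$, it computes the list, aborting if the polynomial time bound is exceeded. If some listed $w$ satisfies $\varphi$, it answers according to $\mathcal I(O_w,R_w)$. Otherwise it answers according to $\mathcal I_0$.

The first answer is computable in polynomial time. Indeed, $Z\in\mathcal I(O_w,R_w)$ if and only if some $a$ with $|Z\cap R_w|\le a\le3Lr$ satisfies $Z\cap V\in\mathcal M_a$ and $|Z\setminus R_w|+a\le k$. So the test yields a circuit of polynomial size, built without knowledge of $w^*$.

Assume the event of the Claim. If $w^*$ is not listed, then $Z$ is not revealing for $(O_{w^*},R_{w^*})$. By Lemma 5, the circuit therefore decides exactly $\mathcal I(O_{w^*},R_{w^*})$. This system has slack $\varepsilon$ by Lemma 4.

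Run an algorithm of ratio $n^{\delta-1}$ on this instance, stopping it at its polynomial time bound. Its expected value is at least
$$n^{\delta-1}r\ge q^{c-(c+2)(1-\delta)}\ge q\ge t+1.$$
Its value is at most $r$, so it exceeds $t$ with probability at least $1/r$. After $r$ repetitions, with constant probability we hold an independent set $Z$ with $|Z\cap V|>t$. This set is not in $\mathcal I_0$, so it is revealing by Lemma 5, and its list contains $w^*$. Testing the listed assignments finds $w^*$. Hence NP = RP. ∎
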